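# The type I error of the bootstrap test under optimal *a priori* balance

Claude

*Autonomous unpublished manuscript*

**Summary.** A design that minimizes covariate imbalance exactly may allow only one partition of the subjects, leaving the two-sided randomization test without power. Kallus (2018) proposed a bootstrap test for such designs, conjectured that it is asymptotically valid and suggested that it could be made less conservative. We show where the conjecture holds, where it fails and how far the test can be sharpened. We assume two treatments, independent and identically distributed subjects, covariates with a density and suitable moments, non-zero noise, and a conditional expectation function in the space that the design balances. The conjecture is false in general. For the Laplace kernel on the line, and for pairwise-matched allocation of bounded covariates in two or more dimensions, a nominal 5% test has limiting size 19.7%. For every finite dimensional space of polynomials, the bootstrap inflates the variance by exactly 4/3. The limiting size is then 2.36%, and the critical *p*-value can be raised to 8.96% but no further. For the Gaussian and exponential kernels, the inflation is at least 4/3 and the test is asymptotically valid and strictly conservative.

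## 1. Introduction

Randomization balances the groups in an experiment and also supplies a reference distribution for testing. Optimizing the balance can remove that distribution. Kernel allocation in its pure strategy form (Kallus, 2018) typically selects one partition and leaves only the treatment labels to chance, so that the two-sided randomization *p*-value is 1. One response is to put randomness back into the design (Johansson *et al.*, 2021; Kallus, 2021; Harshaw *et al.*, 2024; Cytrynbaum, 2026). The other is to keep the optimal design and to change the test.

Bertsimas *et al.* (2015) and Kallus (2018) took the second course. Their test resamples the subjects with replacement, solves the design problem again and compares the resulting difference in means with the observed one. Kallus conjectured its asymptotic validity and listed the conditions for validity as an open question (his section 5 and supplemental section D.1). In his simulations the test rejected a true null hypothesis much too rarely, and he suggested adjusting the critical *p*-value to gain power. We know of no subsequent analysis of its size.

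Related bootstraps are better understood. Abadie and Imbens (2008) discovered that duplicated observations make the bootstrap inconsistent for nearest neighbour matching estimators, and Lin and Han (2024) showed that consistency returns when the number of matches diverges. Shao *et al.* (2010) and Zhao and Hu (2026) studied bootstraps that rerun a sequential randomized design. These analyses rely on an explicit matching or assignment rule. Kernel allocation is defined by an integer programme whose solution generally has no such description.

Duplicates are the cause here too, but their effect can go in either direction. Some designs must divide the copies of a subject as evenly as possible. The noise in those copies then cancels and the test rejects too often. Smooth kernels do not divide copies evenly. For polynomial kernels we prove that the number of treated copies behaves like a *uniform* variable, whereas complete randomization would make it binomial. This gives a variance that is too large by a factor of 4/3.

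The Gaussian and exponential kernels are harder because the imbalance has infinitely many components. We prove that, whatever the covariate density, the numbers of treated copies behave like independent exponential tilts of uniform variables. Every such tilt leaves enough variance for the test to be valid. The argument does not require knowing the minimal imbalance.

Our tools descend from the moment method for random partitioning (Karmarkar *et al.*, 1986; Turner *et al.*, 2020) and its Fourier analytic variants (Kuperberg *et al.*, 2017; Hoberg and Rothvoss, 2019). We also use the device of conditioning on a few co-ordinates to remove dependence (Montanari, 2008; Raghavendra and Tan, 2012). The idea that integer points under linear constraints resemble a maximum entropy product law is familiar from Barvinok and Hartigan (2010). What must be shown here is that an exact optimizer resembles one. All proofs are in the supplement.

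## 2. The effect of duplicated subjects

There are $n$ subjects, with $n$ even. Subject $i$ has covariates $X_i\in\mathbb R^d$ and potential outcomes

$$Y_{i2}=f(X_i)+\epsilon_i,\qquad Y_{i1}=Y_{i2}+\tau,$$

where $\mathbb E[\epsilon_i|X_i]=0$. Write $\sigma^2(x)=\mathbb E[\epsilon_i^2|X_i=x]$ and $\sigma^2=\mathbb E[\epsilon_i^2]$. The sharp null hypothesis is $\tau=0$.

Given a normed space $\mathcal F$ of functions, the *pure strategy optimal design* (PSOD) draws $u$ uniformly from the minimizers of $\sup_{\|g\|\le1}|\sum_iu_ig(X_i)|$ over $u\in\{-1,1\}^n$ with $\sum_iu_i=0$. If $\mathcal F$ is a reproducing kernel Hilbert space (RKHS) with kernel $\mathcal K$, this means minimizing $u^{\mathsf T}Ku$, where $K_{ij}=\mathcal K(X_i,X_j)$. With $Y_i$ the observed outcome, the estimator is $\hat\tau=(2/n)\sum_iu_iY_i$.

The bootstrap test (Kallus (2018), algorithm 4) draws $T$ resamples of size $n$ with replacement, applies the PSOD to each and computes the differences in means $\tilde\tau^1,\dots,\tilde\tau^T$. It rejects if

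$$p=\frac{1+|\{t:|\tilde\tau^t|\ge|\hat\tau|\}|}{1+T}\le\alpha .$$

*Assumption 1.*

(a) The pairs $(X_i,\epsilon_i)$ are independent draws from a fixed distribution, under which $X_i$ has a Lebesgue density and moments of all orders.

(b) We have $f\in\mathcal F$. If $\mathcal F$ is an RKHS, then $\mathbb E[\mathcal K(X_1,X_1)]<\infty$.

(c) We have $0<\sigma<\infty$.

(d) The level $\alpha\in(0,1)$ is fixed, and $T\to\infty$ as $n\to\infty$.

### 2.1. The variance ratio

Let $N_i^t$ be the number of copies of subject $i$ in resample $t$. Let $s_i^t$ be the number of its copies assigned to treatment 1 less the number assigned to treatment 2. Then $\tilde\tau^t=(2/n)\sum_is_i^tY_i$, and $s^t$ minimizes $\sup_{\|g\|\le1}|\sum_is_ig(X_i)|$ over $S(N^t)$, where

$$S(N)=\Big\{s:\ s_i\in\{-N_i,-N_i+2,\dots,N_i\},\ \sum_is_i=0\Big\}.$$

Superscripts on $s$ and $N$ always index resamples. The noise variance of $\tilde\tau^1$, relative to that of $\hat\tau$, is asymptotically

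$$\kappa_n=\frac1{n\sigma^2}\sum_i\sigma^2(X_i)(s_i^1)^2 .$$

A calibrated bootstrap would have $\kappa_n\to1$. The counts $N_i$ are asymptotically Poisson with mean 1, and $\mathbb I(N_i\text{ odd})\le |s_i|\le N_i$. Hence every design satisfies

$$\kappa_--o_P(1)\le\kappa_n\le2+o_P(1),\qquad \kappa_-:=(1-e^{-2})/2\approx0.432. \tag{2.1}$$

To state limiting rejection probabilities, let $\Phi$ be the standard normal distribution function, let $z_\alpha=\Phi^{-1}(1-\alpha/2)$ and put

$$\beta_\kappa(h)=\Phi(h-z_\alpha\sqrt\kappa)+\Phi(-h-z_\alpha\sqrt\kappa).$$

### 2.2. Designs under which the test is invalid

Two designs attain the lower bound in (2.1).

*Theorem 1.* Let assumption 1 hold. Suppose that either

(a) $d=1$ and $\mathcal F$ is the RKHS of the Laplace kernel $\mathcal K(x,x')=\exp(-|x-x'|)$, or

(b) $d\ge2$, the covariates are bounded and $\mathcal F$ has the Euclidean Lipschitz norm, so that the PSOD is pairwise-matched allocation.

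Then $\kappa_n\to\kappa_-$ in probability. If $\tau=2\sigma h/\sqrt n$, the rejection probability converges to $\beta_{\kappa_-}(h)$. In particular, the limiting size exceeds $\alpha$ at every level $\alpha$.

In case (b) the experimenter can use a randomization test instead. In case (a) the kernel is universal and the PSOD uses a single partition, which is the situation for which the bootstrap test was devised.

*Example 1.* Take $X_i$ uniform on $[0,1]$ and let $Y_{i1}=Y_{i2}$ be standard normal and independent of $X_i$. Under Laplace kernel allocation, the nominal 5% test rejects with probability tending to 19.7%.

## 3. The test under smooth kernels

### 3.1. Parametric designs

Many assignments of the copies give the same vector $s$, and they all have the same imbalance. For a polynomial kernel it turns out that each *distinct* $s$ has about the same chance of being optimal, on an exponential scale. A uniform variable on $\{-N,-N+2,\dots,N\}$ has variance $N(N+2)/3$, whose Poisson mean is $4/3$.

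*Theorem 2.* Let $\mathcal F$ be a finite dimensional space of polynomials, not all constant, with any fixed norm.

(a) Under assumption 1, $\kappa_n\to4/3$ in probability. If $\tau=2\sigma h/\sqrt n$, the rejection probability converges to $\beta_{4/3}(h)$.

(b) If assumption 1 holds with part (c) replaced by $\sigma=0$, and $\tau=0$, then $p\to1$ in probability.

The constant does not depend on the dimension, degree, norm or covariate density. The two parts give an asymptotic explanation for the conservatism that Kallus (2018) observed with linear and quadratic kernels. Part (a) also determines the best possible adjustment.

*Corollary 1.* In the setting of theorem 2, part (a), the test that rejects when $p\le\alpha^*:=2\Phi(-z_\alpha\sqrt3/2)$ has limiting size $\alpha$ and limiting power $\beta_1(h)$. Any larger fixed threshold has limiting size greater than $\alpha$.

### 3.2. Gaussian and exponential kernel allocation

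*Theorem 3.* Let assumption 1 hold with $\mathcal K(x,x')=\exp(-\|x-x'\|^2)$ or $\mathcal K(x,x')=\exp(x^{\mathsf T}x')$, in any fixed dimension. Then $\kappa_n\ge4/3-o_P(1)$. Moreover, there is a $c_\alpha>0$, depending only on $\alpha$, such that, when $\tau=0$,

$$\limsup_{n\to\infty}\mathbb P(p\le\alpha)\le\alpha-c_\alpha .$$

The bound on $\kappa_n$ does not by itself imply validity. All resamples share the same covariates, so their optimal assignments might have a common component, which would add nothing to the spread of the bootstrap distribution.

To separate this component, define for $\rho\in[0,1]$ a law $\pi_\rho$ for one pair $(N,s)$. Under $\pi_\rho$, the count $N$ is Poisson with mean 1 and

$$\pi_\rho(s=2j-N\mid N)\ \propto\ \rho^j(1-\rho)^{N-j},\qquad j=0,\dots,N. \tag{3.1}$$

We show that, given a coarse version of the covariates and a vanishing fraction of the solution, the pairs $(N_i,s_i)$ behave like independent draws from laws $\pi_{\rho_i}$. We do not identify the $\rho_i$. It suffices that, for every $\rho$, the second moment of $s$ is at least $4/3$ and its variance is at least 1.

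## 4. Recommendations for practice

The table collects the limits for a nominal 5% test under the conditions of theorems 1–3.

| Design | Variance ratio | Size | Threshold giving size 5% |
|---|---|---|---|
| Laplace kernel ($d=1$), matched pairs ($d\ge2$) | 0.432 | 19.7% | 0.29% |
| Linear or polynomial kernel | 4/3 | 2.36% | 8.96% |
| Gaussian or exponential kernel | at least 4/3 | below 5% | not determined |

The unadjusted test should not be used with the designs in the first row. In the second row it is safe but wasteful: an effect that the adjusted test detects with power 80% is detected with power about 70%. In the third row the unadjusted test is safe, but our results do not justify using the threshold 8.96%.

## 5. Concluding remarks

Under assumption 1, the conjecture of Kallus (2018) holds for the linear, polynomial, exponential and Gaussian kernels, although the test is asymptotically exact for none of them. It cannot be extended to all universal kernels. Our results concern exact optimization and continuous covariates, and they require $f\in\mathcal F$. Misspecified conditional expectations, approximate solvers and the exact limiting size for the Gaussian kernel remain open.

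---

# Supplement

We write 'w.h.p.' for 'with probability tending to 1', and $e^{-\omega(n)}$ for a bound that decays faster than every exponential. Positive constants $c$ and $C$ may change from line to line. We put $X=(X_1,\dots,X_n)$ and $s^0=u$, the latter corresponding to $N^0=(1,\dots,1)$.

## A. From assignments to rejection probabilities

For an integrable weight $w\ge0$, let $\langle a,b\rangle_w=n^{-1}\sum_iw(X_i)a_ib_i$. We omit the subscript when $w(x)=\sigma^2(x)/\sigma^2$. The vectors to which this is applied have entries bounded by $1+N_i^t$, and the counts are independent of $X$. So, by approximation in $L^1$, limits for $\langle\cdot,\cdot\rangle_w$ need only be checked for bounded, uniformly continuous $w$.

*Lemma 1.* For the kernel and polynomial designs in theorems 1–3, $\sum_is_i^tf(X_i)=o_P(\sqrt n)$ for each $t\ge0$.

*Proof.* By equivalence of norms, the polynomial case reduces to the RKHS case. Approximate $\mathcal K(X_1,\cdot)$, with mean-square error at most $\eta$, by a function of $X_1$ with finitely many values. Put $s_i=0$ if $N_i$ is even. Pair the other subjects so that all but boundedly many pairs share the same value, and give each pair opposite random signs, independently. Then $s\in S(N)$ and $\mathbb E\|\sum_is_i\mathcal K(X_i,\cdot)\|^2\le3\eta n+O(1)$. The optimizer does at least as well, and $\eta$ is arbitrary. □

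*Lemma 2.* Given $X$, let $r^1,r^2$ be independent and identically distributed vectors and let $y$ be independent of $r^1$. Suppose that all three have $w$-norm $O_P(1)$. If $\langle r^1,r^2\rangle_w\to0$ in probability, then $\langle r^1,y\rangle_w\to0$ in probability.

*Proof.* Replacing a vector by zero when its norm is large, we may assume that the norms are bounded. The operator norm of $\mathbb E[r^1\otimes r^1|X]$ is at most its Hilbert–Schmidt norm. Hence $\mathbb E[\langle r^1,y\rangle_w^2|X,y]\le\langle y,y\rangle_w\,\mathbb E[\langle r^1,r^2\rangle_w^2|X]^{1/2}$. □

Fix $T$ for the moment, and set

$$G_t=\frac1{\sigma\sqrt n}\sum_is_i^t\epsilon_i,\qquad \Gamma_n=(\langle s^t,s^{t'}\rangle)_{0\le t,t'\le T}.$$

Given $X$, the assignments are independent of the noise. Lindeberg's condition holds in expectation, since $|s_i^t|\le N_i^t$ and the variables $(N_1^t\epsilon_1)^2$ are uniformly integrable. Therefore, along any subsequence on which $\Gamma_n\to\Gamma$ in law,

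$$(G_0,\dots,G_T)\ \text{converges in law to the mixture }\mathcal N(0,\Gamma). \tag{A.1}$$

The resamples are independent given the data. So the *p*-value $p_T$ computed from the first $T$ of them satisfies

$$\mathbb E[(p-p_T)^2]\le C/T\quad\text{for all large }n. \tag{A.2}$$

*Lemma 3.* Suppose that the conclusion of lemma 1 holds and that, for every $w$, $\langle s^1,s^1\rangle_w\to\kappa\,\mathbb E[w(X_1)]$ and $\langle s^1,s^2\rangle_w\to0$ in probability. If $\tau=2\sigma h/\sqrt n$, then $\mathbb P(p\le\alpha)\to\beta_\kappa(h)$.

*Proof.* We have $\sqrt n\hat\tau/(2\sigma)=h+G_0+o_P(1)$ and $\sqrt n\tilde\tau^t/(2\sigma)=h\langle s^t,u\rangle_1+G_t+o_P(1)$. Lemma 2 gives $\langle s^t,u\rangle_1\to0$ and $\Gamma_n\to\operatorname{diag}(1,\kappa,\dots,\kappa)$. Apply (A.1) and then let $T\to\infty$, using (A.2). It follows that $p$ converges in law to $2\Phi(-|h+G|/\sqrt\kappa)$, with $G$ standard normal. □

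## B. Small sets reached by signed sums

Here $|\cdot|$ denotes the maximum norm of a vector, the volume of a body or the size of a finite set. Since $X_1$ has all moments, we can choose $L=n^{o(1)}$ with $L\to\infty$ and $\max_i|X_i|\le L-1$ w.h.p. We define features $\phi:\mathbb R^d\to\mathbb R^k$ and a scale $A\ge n$ as follows.

- For theorem 2, $\phi$ is a basis of $\mathcal F$ modulo constants, $D$ is its largest degree and $A=n$.
- For theorem 3, $\phi$ lists the monomials of degrees $1,\dots,D$, where $D=\lfloor\{n/\sqrt{\log L\log n}\}^{1/(d+1)}\rfloor$, and $A=L^{2D}$.

Put $Z(s)=\sum_is_i\phi(X_i)$. In both cases

$$k\log A=o(n), \tag{B.1}$$

so factors $A^{Ck}$ are $e^{o(n)}$. For $|\theta|=1$ and large $n$, the polynomial $\theta^{\mathsf T}\phi$ and its first and second partial derivatives are bounded by $A$ on $[-L,L]^d$. Also

$$\sup_{|\theta|=1}\mathbb P\{|\nabla(\theta^{\mathsf T}\phi)(X_1)|<2/A\}\to0. \tag{B.2}$$

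To see this, recall the inequality of Brudnyi and Ganzburg (1973): a polynomial $P$ of degree at most $D$ satisfies $\sup_V|P|\le(4d|V|/|E|)^D\sup_E|P|$ for any convex body $V$ and measurable $E\subset V$. Some partial derivative of $\theta^{\mathsf T}\phi$ has a coefficient of modulus at least $c$, and hence has supremum at least $C^{-D}$ on $[-1,1]^d$. So the set in (B.2) meets each fixed cube in volume $O(A^{-1/D})=o(1)$. Absolute continuity and tightness give (B.2).

Partition $\mathbb R^d$ into cubic cells of side $A^{-10}$, and let $\mathcal G$ record the cell of every $X_i$. Given $\mathcal G$, the $X_i$ remain independent. Let $\chi_i(\theta)=\mathbb E[e^{\mathrm i\theta^{\mathsf T}\phi(X_i)}|\mathcal G]$.

*Lemma 4.* There are $\eta_n\to0$ such that the following hold w.h.p.

(a) For every $|\theta|\ge A^{12}$, we have $|\chi_i(\theta)|\le\eta_n$ for all but $\eta_nn$ indices $i$.

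(b) For every $A^5\le|\theta|\le2A^{13}$, each arc of length $l$ contains at most $(l+\eta_n)n$ of the phases $\theta^{\mathsf T}\phi(X_i)$ modulo $2\pi$.

*Proof.* Write $\theta=t\vartheta$ with $|\vartheta|=1$. Consider a cube in $[-L,L]^d$ of side $r\le A^{-3}$ containing a point where $|\nabla(\vartheta^{\mathsf T}\phi)|\ge1/A$. One partial derivative has modulus at least $1/(2A)$ throughout the cube. Integration by parts in that variable bounds the modulus of the average of $e^{\mathrm i\theta^{\mathsf T}\phi}$ over the cube by

$$4A/(tr)+4A^3/t\le8A/(tr). \tag{B.3}$$

We also use that a density is within $o(1)$, in $L^1$, of its averages over a grid of vanishing mesh.

For part (a), an $A^{-2}$-net of directions has $e^{o(n)}$ points. Apply (B.2), Hoeffding's inequality and a union bound. Then w.h.p., for every $\vartheta$, all but $o(n)$ of the $X_i$ have $|\nabla(\vartheta^{\mathsf T}\phi)(X_i)|\ge1/A$. Also w.h.p., all but $o(n)$ of the conditional laws of the $X_i$ are within $o(1)$ of uniform in total variation. Now use (B.3) with $r=A^{-10}$.

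For part (b), (B.2) and (B.3) with $r=A^{-3}$ give

$$\sup_{|\theta|\ge A^5}\big|\mathbb E[e^{\mathrm i\theta^{\mathsf T}\phi(X_1)}]\big|\to0. \tag{B.4}$$

By Weyl's criterion the phase is asymptotically uniform, uniformly in such $\theta$. Apply Hoeffding's inequality over $A^{-2}$-nets of frequencies and of arc end points. Moving to the nearest frequency in the net changes each phase by at most $1/A$. □

For the rest of this section we condition on $\mathcal G$, $N^1$ and $N^2$, and assume the following, all of which hold w.h.p.:

- the occupied cells lie in $[-L,L]^d$, and lemma 4, part (a), holds;
- each $N^t$ has at least $n/3$ entries equal to 1 and no entry above $\log n$;
- each of the patterns $(1,0)$ and $(0,1)$ occurs at least $n/10$ times among the pairs $(N_i^1,N_i^2)$.

All bounds are uniform under these conditions. Statements about a single $N$ apply also to $N^0$.

*Lemma 5.* For fixed $s\in S(N^1)$, $s'\in S(N^2)$ and convex bodies $B,B'$,

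$$\mathbb P\{Z(s)\in B\}\le e^{o(n)}|B|+e^{-\omega(n)},$$

$$\mathbb P\{Z(s)\in B,\ Z(s')\in B'\}\le e^{o(n)}|B||B'|+e^{-\omega(n)}.$$

*Proof.* The function $g=\mathbb I_{2B}*\mathbb I_{-B}/|B|$ dominates $\mathbb I_B$. Its Fourier transform satisfies $|\hat g|\le2^k|B|$ and, by Plancherel's theorem, $(2\pi)^{-k}\int|\hat g|\le2^{k/2}$. Define $g'$ likewise and apply Fourier inversion to $\mathbb E[g\{Z(s)\}g'\{Z(s')\}]$.

Frequencies with $|\theta|,|\theta'|\le A^{12}$ contribute at most $e^{o(n)}|B||B'|$. If $|\theta|>A^{12}$, the indices with pattern $(1,0)$ give

$$\prod_i|\chi_i(s_i\theta+s_i'\theta')|\le\eta_n^{n/20}=e^{-\omega(n)}.$$

The case $|\theta'|>A^{12}$ is symmetric. The first bound follows in the same way from the indices with $N_i=1$. □

We shall need to count nearby vectors. The number of elements of $S(N)$ that differ from a given vector in at most $\varepsilon n$ places is at most

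$$1+\sum_{1\le j\le\varepsilon n}\binom nj(1+n/j)^j\le e^{\lambda(\varepsilon)n},\qquad\text{where }\lambda(\varepsilon)\to0\text{ as }\varepsilon\to0. \tag{B.5}$$

This uses the arithmetic–geometric mean inequality and $\sum_iN_i=n$. Note also that $|S(N)|\le2^n$.

For a probability measure $\mu$ on $S(N)$, define the random low frequency density

$$\Lambda_\mu(z)=(2\pi)^{-k}\int_{|\theta|\le A^{13}}\sum_s\mu(s)e^{\mathrm i\theta^{\mathsf T}\{Z(s)-z\}}\,d\theta .$$

*Lemma 6.* Fix $\delta>0$. Let $\mu$ and a convex body $B$ be determined by $(\mathcal G,N)$, with $e^{\delta n}\max_s\mu(s)\le|B|\le1$. For large $n$, the probability that $\Lambda_\mu\ge e^{-\delta n/8}$ throughout $B$ and yet no $s\in S(N)$ has $Z(s)\in B$ is at most $e^{-\delta n/2}$.

*Proof.* Let $g=\mathbb I_{B/2}*\mathbb I_{B/2}/|B/2|$. Then $0\le g\le\mathbb I_B$, $\int g=2^{-k}|B|$ and $(2\pi)^{-k}\int|\hat g|=1$. Write $g=g_0+g_1$, where $g_0$ contains the frequencies $|\theta|\le A^{13}$. Since $\sum_s\mu(s)g_0\{Z(s)\}=\int g\Lambda_\mu$, the event in question implies that

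$$W:=\sum_s\mu(s)g_1\{Z(s)\}\le-2^{-k}|B|e^{-\delta n/8}.$$

Choose $\varepsilon$ with $\lambda(\varepsilon)\le\delta/8$. Call $s$ and $s'$ *near* if $s'$ is within Hamming distance $\varepsilon n$ of $s$ or $-s$. We have $|g_0|\le e^{o(n)}|B|$ and $2^{-n}\le|B|\le1$, so lemma 5 gives $\mathbb E[g_1\{Z(s)\}^2]\le e^{o(n)}|B|$. Near pairs therefore contribute at most $e^{\delta n/8+o(n)}|B|\max\mu$ to $\mathbb E[W^2]$.

For any other pair we claim that $\prod_i|\chi_i(s_i\theta+s_i'\theta')|\le e^{-\omega(n)}$ whenever $|\theta|>A^{13}$. After negating $s'$ and $\theta'$ if necessary, at least $n/6$ indices have $s_i=s_i'=\pm1$. These prove the claim if $|\theta+\theta'|\ge A^{12}$. Otherwise, consider the at least $\varepsilon n/2$ indices with $s_i\ne s_i'$ and $N_i\le2/\varepsilon$. For them,

$$|s_i\theta+s_i'\theta'|=|(s_i-s_i')\theta+s_i'(\theta+\theta')|\ge2A^{13}-(2/\varepsilon)A^{12}\ge A^{12}.$$

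These arguments take boundedly many distinct values, so lemma 4, part (a), proves the claim.

By Fourier inversion the pairs that are not near contribute $e^{-\omega(n)}$. Markov's inequality for $W^2$ now bounds the probability by $e^{-5\delta n/8+o(n)}+e^{-\omega(n)}$. □

## C. The entropy of the optimal assignment

This section concerns theorem 3. Let $v_i$ be $\phi$ at the centre of the cell of $X_i$, rounded to the lattice $A^{-10}\mathbb Z^k$. Set $v_i=0$ if the cell is not inside $[-L,L]^d$. Put

$$V(s)=\Big(\sum_is_i,\ \sum_is_iv_i\Big).$$

On integer vectors with $\sum_i|s_i|\le n$, this linear map takes at most $e^{b_n}$ values, where $b_n=o(n)$ by (B.1). The *fibre* of $s$ is $\mathcal C(s)=\{s'\in S(N):V(s')=V(s)\}$.

Write $H$ for entropy, $I$ for mutual information and $\xi_i=(N_i,s_i)$. The *total correlation* of a random vector is the sum of the entropies of its co-ordinates less its joint entropy.

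*Definition 1.* Let $N$ be a bootstrap count vector. A random $s\in S(N)$ is *saturated* if the pairs (cell of $X_i$, $\xi_i$) are exchangeable and

$$H(s|N,\mathcal G)\ge\mathbb E[\log|\mathcal C(s)|]-o(n).$$

*Lemma 7.* Let $s$ be saturated. Choose integers $\ell=o(n)$ with $b_n=o(\ell)$, and put $\Xi=(\mathcal G,\xi_1,\dots,\xi_\ell)$. Then

$$\sum_iH(\xi_i|\Xi)-H(\xi|\Xi)=o(n). \tag{C.1}$$

Moreover, there are $\Xi$-measurable $\rho_i\in[0,1]$ such that the law $\nu_i$ of $\xi_i$ given $\Xi$ satisfies $n^{-1}\sum_i\mathbb E\|\nu_i-\pi_{\rho_i}\|_{\mathrm{TV}}\to0$.

*Proof.* By exchangeability, $h_j=H(\xi_{j+1}|\xi_1,\dots,\xi_j,\mathcal G)$ is non-increasing in $j$. Also $h_0=O(1)$. Divide the subjects into $\lceil n/\ell\rceil$ blocks $J$ of size at most $\ell$. Let $\mathcal C_J$ be the set of vectors on $J$ that are compatible with $N_J$ and have the same partial sum $V$ as $s_J$. Then

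$$|J|h_\ell\le H(\xi_J|\mathcal G)\le|J|H(N_1)+b_n+\mathbb E[\log|\mathcal C_J|].$$

Concatenation shows that $\prod_J|\mathcal C_J|\le|\mathcal C(s)|$. Also $nH(N_1)-H(N)=O(\log n)$, because $N$ is a vector of independent Poisson variables conditioned on an event of probability of order $n^{-1/2}$. Summing over blocks and using saturation gives $nh_\ell\le H(\xi|\mathcal G)+o(n)$.

Conditioning on $\xi_1,\dots,\xi_\ell$ changes an entropy by at most $\ell h_0=o(n)$, so (C.1) follows. For the same reason $\sum_iI(N_i;\Xi)=o(n)$. Thus the $N$-marginal of $\nu_n$ tends in probability to the Poisson law.

Next we compare subjects with different counts. Fix $M\ge2$ and $a\in\{-M,-M+2,\dots,M-2\}$, and define

$$U_i=\mathbb I[\xi_i\in\{(1,-1),(1,1),(M,a),(M,a+2)\}],$$

$$y_i=\mathbb I[\xi_i\in\{(1,1),(M,a+2)\}],\qquad \zeta_i=(N_i,s_i-2y_i).$$

Then $(\zeta_i,y_i)$ determines $\xi_i$, and $\zeta_i$ determines $U_i$. Let $\mathcal Y=\{y'\in\{0,1\}^n:y'\le U,\ V(y')=V(y)\}$. This set is determined by $(\mathcal G,U,V(y))$, so

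$$H(y|U,\mathcal G)\le b_n+\mathbb E[\log|\mathcal Y|].$$

The members of $\mathcal C(s)$ with the same $\zeta$ as $s$ correspond one to one with $\mathcal Y$. So, given $(\mathcal G,N,V(s))$, the ratios $|\mathcal Y|/|\mathcal C(s)|$ form a probability distribution over $\zeta$. Gibbs's inequality gives $H(\zeta|N,\mathcal G)\le b_n+\mathbb E[\log(|\mathcal C(s)|/|\mathcal Y|)]$. By saturation,

$$H(y|\zeta,\mathcal G)=H(s|N,\mathcal G)-H(\zeta|N,\mathcal G)\ge\mathbb E[\log|\mathcal Y|]-o(n).$$

Hence $I(y;\zeta|U,\mathcal G)=o(n)$, and therefore

$$o(n)=I(y;\zeta|U,\Xi)=H(y,U|\Xi)+H(\zeta|\Xi)-H(\xi|\Xi)-H(U|\Xi).$$

Co-ordinatewise maps do not increase total correlation. By (C.1), each of these four entropies is within $o(n)$ of the sum of its co-ordinate entropies. Exchangeability of the indices above $\ell$ then yields $I(y_n;\zeta_n|U_n,\Xi)\to0$. By Pinsker's inequality,

$$\nu_n(1,-1)\,\nu_n(M,a+2)-\nu_n(1,1)\,\nu_n(M,a)\to0\quad\text{in probability}.$$

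Set $\rho_i=\nu_i(s=1|N=1)$, or $\frac12$ if this is undefined. A law with the Poisson marginal for which all these differences vanish is the law (3.1) with the corresponding $\rho$. Compactness for each fixed $M$, together with tightness of $N_n$, gives $\|\nu_n-\pi_{\rho_n}\|_{\mathrm{TV}}\to0$ in probability. Exchangeability completes the proof. □

The left-hand side of (C.1) is the mean relative entropy of the conditional law of $\xi$ from $\bigotimes_i\nu_i$. An event of probability at most $e^{-cn}$ under this product therefore has actual probability $o(1)$. Hoeffding's inequality, after truncating the counts, gives the law of large numbers

$$n^{-1}\sum_i\{F_i(\xi_i)-\pi_{\rho_i}(F_i)\}\to0\quad\text{in probability} \tag{C.2}$$

for any $\Xi$-measurable functions with $|F_i(N,s)|\le C(1+N)^2$.

We now reduce the objective to a function of $Z(s)$.

*Lemma 8.* Let $\gamma=D^{-D/3}$. There is a positive definite quadratic form $q$ on $\mathbb R^k$ such that, for large $n$, $|s^{\mathsf T}Ks-q\{Z(s)\}|\le\gamma$ for all $s\in S(N)$ whenever $\max_i|X_i|\le L$. Moreover, the set $\{z:|z|\le1,\ q(z)\le2\gamma\}$ has volume $e^{-\omega(n)}$.

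*Proof.* For a multi-index $\mathbf a$ let $\deg\mathbf a$ be its total degree. Both kernels have a feature map $\Psi(x)=(\sqrt{c_{\mathbf a}}\,e^{-b\|x\|^2}x^{\mathbf a})_{\mathbf a}$ into $\ell^2$. For the Gaussian kernel $b=1$ and $c_{\mathbf a}=2^{\deg\mathbf a}/\mathbf a!$. For the exponential kernel $b=0$ and $c_{\mathbf a}=1/\mathbf a!$.

For complex $t$ we have $\|\Psi(tx)\|\le\exp(2|t|^2\|x\|^2)$. Use Cauchy's estimate with radius $r=\sqrt{D/d}/L=D^{1/2-o(1)}$. On $[-L,L]^d$, the Taylor polynomial $\Psi_D$ of degree $D$ then has error at most $e^{2D}r^{-D}=D^{-\{1/2-o(1)\}D}$. Since $\sum_is_i=0$, the quantity $\|\sum_is_i\Psi_D(X_i)\|^2$ is a quadratic form $q$ in $Z(s)$. It is within $\gamma$ of $s^{\mathsf T}Ks$, because $n^2e^{2dL^2}=e^{o(D)}$.

Explicitly, with the convention $z_{\mathbf 0}=0$,

$$q(z)=\sum_{\deg\mathbf a\le D}c_{\mathbf a}\tilde z_{\mathbf a}^2,\qquad \tilde z_{\mathbf a}=\sum_{\mathbf j:\ \deg(\mathbf a+2\mathbf j)\le D}\frac{(-b)^{\deg\mathbf j}}{\mathbf j!}z_{\mathbf a+2\mathbf j}.$$

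The map $z\mapsto(\tilde z_{\mathbf a})_{\mathbf a\ne\mathbf 0}$ is triangular with unit diagonal, so it preserves volume. If $|z|\le1$, then every $|\tilde z_{\mathbf a}|\le e^d$. If also $q(z)\le2\gamma$, then $\tilde z_{\mathbf a}^2\le2D^{-D/6}$ whenever $\deg\mathbf a\le D/6$, since $c_{\mathbf a}\ge D^{-\deg\mathbf a}$. There are at least $cD^d$ such indices. The volume is thus at most $C^k\exp(-cD^{d+1}\log D)$, which is $e^{-\omega(n)}$ by the choice of $D$. □

*Lemma 9.* The optimal vectors $s^1$ and $s^2$ are saturated, and $I(\xi^1;\xi^2|\mathcal G)=o(n)$.

*Proof.* Fix $\delta>0$ and choose $\varepsilon>0$ with $\lambda(23\varepsilon)\le\delta/2$. Call a fibre *large* if it has more than $e^{3\delta n}$ members. Call a vector *flexible* if at least $\varepsilon n$ indices have $(N_i,s_i)=(2,0)$.

*Step 1: w.h.p., if $\mathcal C(s^1)$ is large, at least half of its members are flexible.* Draw $\bar s$ uniformly from $\mathcal C(s^1)$. It is saturated by construction, so lemma 7 applies to it. Let $e_i=1$ if $\rho_i\ge\frac12$ and $e_i=-1$ otherwise. From (3.1),

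$$\pi_{\rho_i}(2,0)\ge\frac{\min(\rho_i,1-\rho_i)}{4e},\qquad \pi_{\rho_i}(s\ne e_iN)\le2\min(\rho_i,1-\rho_i).$$

Since $8e<23$, (C.2) shows that w.h.p. either $\bar s$ is flexible or it is within Hamming distance $23\varepsilon n$ of $(e_iN_i)_i$. Given $(\mathcal G,N)$, the latter vector has at most $(1+n/\ell)^\ell=e^{o(n)}$ possible values. By (B.5), the second alternative confines $\bar s$ to a set of at most $e^{\delta n}$ vectors determined by $(\mathcal G,N)$. A uniform draw from a large fibre lies in that set with probability at most $e^{-2\delta n}$. So the probability that the fibre is large and $\bar s$ is not flexible tends to 0, which proves step 1.

*Step 2: perturbing a large fibre.* For each fibre $\mathcal C$, let $Q$ be the cube of half-side $A^{-7}$ centred at the common value of $\sum_is_iv_i$. It contains $Z(s)$ for all $s\in\mathcal C$, and $e^{-o(n)}\le|Q|\le1$.

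Suppose that $\mathcal C$ is large and that at least half of its members are flexible. Define $\mu$ as follows. Draw a flexible $s\in\mathcal C$ uniformly, and let $J$ be the first $2j$ indices with $(N_i,s_i)=(2,0)$, where $j=\lfloor\varepsilon n/2\rfloor$. Draw independent uniform $j$-subsets $E,E'$ of $J$, and return $s+2(\mathbb I_E-\mathbb I_{E'})\in S(N)$. By (B.5), $\max\mu\le e^{\delta n}/|\mathcal C|$.

Let $\psi_s(\theta)$ be the average over $E$ of $\exp\{2\mathrm i\sum_{i\in E}\theta^{\mathsf T}\phi(X_i)\}$. Then $\Lambda_\mu(z)$ is the average over flexible $s\in\mathcal C$ of

$$(2\pi)^{-k}\int_{|\theta|\le A^{13}}|\psi_s(\theta)|^2\cos[\theta^{\mathsf T}\{Z(s)-z\}]\,d\theta .$$

Let $z\in Q$. For $|\theta|\le A^5$ the cosine is at least $\frac12$. For $|\theta|\le A^{-3}$ we also have $|\psi_s|^2\ge\frac12$. So the region $|\theta|\le A^5$ contributes at least $e^{-o(n)}$.

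For the remaining frequencies, extract the coefficient of $x^j$ in $\prod_{i\in J}(1+xe^{2\mathrm i\theta^{\mathsf T}\phi(X_i)})$ by integrating over the unit circle. Since $\binom{2j}j\ge4^j/(2j+1)$,

$$|\psi_s(\theta)|\le(n+1)\sup_a\prod_{i\in J}|\cos\{\theta^{\mathsf T}\phi(X_i)+a\}|.$$

Apply lemma 4, part (b), to $2\theta$ and an arc of length $\varepsilon/4$. At least $\varepsilon n/2$ factors are at most $\cos(\varepsilon/16)$, so these frequencies contribute at most $e^{-cn}$ in modulus. Thus w.h.p. $\Lambda_\mu\ge e^{-o(n)}$ on $Q$, simultaneously for all such fibres.

*Step 3: locating the optimum.* For a fibre as in step 2, choose $a$ such that $B=\{z\in Q:q(z)\le a\}$ has volume $e^{2\delta n}/|\mathcal C|$. This is possible because that volume is less than $e^{-\delta n}<|Q|$. By lemma 6 and a union bound over the $e^{o(n)}$ fibres, w.h.p. every such $B$ contains $Z(s)$ for some $s\in S(N)$. By lemma 8, an optimizer belonging to $\mathcal C$ must then have its value of $Z$ in

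$$B_{\mathcal C}=\{z\in Q:q(z)\le a+2\gamma\}.$$

Let $z_0$ minimize $q$ on $Q$. Then $q(z)\ge q(z_0)+q(z-z_0)$ on $Q$. Since $|B|\ge2^{-n}$, lemma 8 forces $a>q(z_0)+2\gamma$. Convexity now gives $(z_0+B_{\mathcal C})/2\subset B$, and hence

$$|B_{\mathcal C}|\le2^k|B|\le e^{3\delta n}/|\mathcal C|.$$

For a fibre that is not large, the last bound holds with $B_{\mathcal C}=Q$.

*Step 4: counting.* By steps 1 and 3 there is an event $\mathcal E$, holding w.h.p., on which the conditions of section B hold and $Z(s^t)\in B_{\mathcal C(s^t)}$ for $t=1,2$. Lemma 5 gives, for all $s$ and $s'$,

$$\mathbb P(s^1=s,\ s^2=s',\ \mathcal E\mid\mathcal G,N^1,N^2)\le\frac{e^{6\delta n+o(n)}}{|\mathcal C(s)||\mathcal C(s')|}.$$

Take negative logarithms and average over $\mathcal E$. The indicator of $\mathcal E$ has entropy at most $\log2$, and $\log|\mathcal C|\le n$. Since $\delta$ is arbitrary,

$$H(s^1,s^2|\mathcal G,N^1,N^2)\ge2\,\mathbb E[\log|\mathcal C(s^1)|]-o(n).$$

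The left-hand side is at most $2H(s^1|\mathcal G,N^1)$, which is at most $2\,\mathbb E[\log|\mathcal C(s^1)|]+2b_n$. Both conclusions follow, since $N^1$, $N^2$ and $\mathcal G$ are independent and the PSOD treats subjects symmetrically. □

*Lemma 10.* Under every $\pi_\rho$, the second moment of $s$ is at least $4/3$ and its variance is at least 1.

*Proof.* If $\rho\in\{0,1\}$, then $s=\pm N$ and the claims are clear. Otherwise, given $N$, the law of $|s|$ has an increasing (hyperbolic cosine) likelihood ratio with respect to its law under $\pi_{1/2}$. The second moment is therefore at least $\mathbb E[N(N+2)/3]=4/3$.

By symmetry take $r=\rho/(1-\rho)\le1$. Put $[M]=1+r+\dots+r^{M-1}$, $j=(N+s)/2$ and $j'=(N-s)/2$. The joint mass function of $(j,j')$ is proportional to $r^jg(j+j')$, where $g(M)=1/(M!\,[M+1])$. For $M\ge1$ we have $[M+1]^2=[M][M+2]+r^M$ and $r^M\le[M]/M$. Hence

$$\frac{g(M)^2}{g(M-1)g(M+1)}=\frac{M+1}M\,\frac{[M][M+2]}{[M+1]^2}\ge1 .$$

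So $g$ is log-concave, and $j'$ given $j$ is stochastically decreasing in $j$. It follows that $\operatorname{cov}(j,j')\le0$, and $\operatorname{var}(s)=\operatorname{var}(N)-4\operatorname{cov}(j,j')\ge1$. □

## D. Proofs of the theorems

*Proof of theorem 1.* (a) The following argument is a form of the classical fact that convex interactions on a line favour evenly spaced configurations (Hubbard, 1978). Since $e^{-|x|}=\int_0^\infty e^{-l}(l-|x|)_+\,dl$,

$$s^{\mathsf T}Ks=\int_0^\infty\!\!\int_{\mathbb R}e^{-l}\Big(\sum_{i:X_i\in[a,a+l]}s_i\Big)^2da\,dl .$$

The sum over a window has modulus at least 1 if the window contains an odd number of copies. Set $s_i=0$ for even $N_i$, and alternate the signs $\pm1$ along the other subjects in covariate order. This makes every window sum 0 or $\pm1$, as its parity requires, and so is optimal. Every run of consecutive subjects is selected by a set of windows of positive measure. Hence this vector and its negative are the only optimizers.

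Thus $|s_i|=\mathbb I(N_i\text{ odd})$, and $\langle s^1,s^1\rangle_w\to\kappa_-\mathbb E[w(X_1)]$. Index the subjects in covariate order and put $e_i=(-1)^{N_1^1+\dots+N_i^1}$. Up to a common sign, $s_i^1=(e_{i-1}-e_i)/2$. The matrix $\mathbb E[e_ie_j]=(1-2|i-j|/n)^n$ has bounded absolute row sums. Therefore

$$\mathbb E\Big[\Big(\sum_ia_is_i^1\Big)^2\,\Big|\,X,s^2\Big]\le C\sum_ia_i^2 \tag{D.1}$$

for any $a$ determined by $(X,s^2)$. Taking $a_i=w(X_i)s_i^2$ gives $\langle s^1,s^2\rangle_w\to0$. Lemmas 1 and 3 finish the proof.

(b) By theorem 4 of Kallus (2018), the optimal assignments are those that split the pairs of some matching of minimum total distance. Almost surely no three of the $X_i$ are collinear. If two copies of a subject were both matched to copies of other subjects, pairing them together and pairing their partners would strictly reduce the cost. So exactly $\mathbb I(N_i\text{ odd})$ copies of subject $i$ are matched elsewhere, and $|s_i|=\mathbb I(N_i\text{ odd})$.

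The optimal matching of the subjects with odd counts is almost surely unique. Indeed, the difference in cost between two matchings is a non-zero analytic function on the connected set of configurations of distinct points. Each choice of signs on its pairs corresponds to the same number of assignments, so these signs are independent and fair.

Consequently $\sum_ia_is_i$ has conditional second moment $\sum_{\text{pairs}}(a_i-a_j)^2$, which proves (D.1). With $a_i=f(X_i)$ this is at most a constant times the matching cost. That cost is $o(n)$, as is seen by matching within the cells of a fine grid. The same holds for $u$. Lemma 3 now applies. □

*Proof of theorem 2.* Let $\mu$ be uniform on $S(N)$. It is the law of independent uniform co-ordinates, conditioned to sum to 0. Their sum is symmetric and unimodal on $n+1$ values, so the conditioning event has probability $P_0\ge1/(n+1)$. Let $\psi_M$ be the characteristic function of the uniform law on $\{-M,-M+2,\dots,M\}$. The sum is always even, and so

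$$\Lambda_\mu(z)=\frac1{(2\pi)^k\pi P_0}\int_{|\theta|\le n^{13}}\int_{-\pi/2}^{\pi/2}\cos(\theta^{\mathsf T}z)\prod_i\psi_{N_i}\{\theta^{\mathsf T}\phi(X_i)+a\}\,da\,d\theta .$$

Let $|z|\le1$. We have $\max_iN_i\{1+|\phi(X_i)|\}\le n^{o(1)}$ w.h.p. The integrand is then positive for $|(\theta,a)|\le n^{-1/3}$ and at least $\frac12$ for $|(\theta,a)|\le1/n$. For the other frequencies we use the unconditional bound

$$\mathbb E[\cos^2\{\theta^{\mathsf T}\phi(X_1)+a\}]\le1-c\min\{1,|(\theta,a)|^2\},\qquad|a|\le\pi/2 .$$

Near the origin this holds because $(1,\phi(X_1))$ has a non-singular second-moment matrix. For large $\theta$ it follows from (B.4), since $\phi$ is fixed. In between it follows from compactness, since a non-constant polynomial in $X_1$ has no atoms.

At least $n/3$ factors in the product are cosines. So the integral of its modulus over $|(\theta,a)|>n^{-1/3}$ has expectation at most $n^C\exp(-cn^{1/3})$. By Markov's inequality, w.h.p. $\Lambda_\mu\ge n^{-C}$ on $\{|z|\le1\}$.

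Apply lemma 6 to the centred cube of volume $e^{\delta n}/|S(N)|$, for small $\delta>0$. The objective is a fixed norm of $Z(s)$, so w.h.p.

$$|Z(s^t)|\le C\{e^{\delta n}/|S(N^t)|\}^{1/k},\qquad t=0,1,2. \tag{D.2}$$

(a) Consider any subset of $S(N^1)\times S(N^2)$ that is determined by $(\mathcal G,N^1,N^2)$ and contains a fraction at most $e^{-cn}$ of the pairs. By (D.2) and lemma 5, it contains $(s^1,s^2)$ with probability at most $e^{(2\delta-c)n+o(n)}+o(1)$. This tends to 0 if $\delta<c/2$.

Let $w$ be bounded and uniformly continuous, so that it may be evaluated at cell centres with negligible error. Under independent uniform co-ordinates, the means of $\langle s^1,s^1\rangle_w$ and $\langle s^1,s^2\rangle_w$ are

$$n^{-1}\sum_iw(X_i)N_i^1(N_i^1+2)/3\to\tfrac43\mathbb E[w(X_1)]\qquad\text{and}\qquad0 .$$

After truncating the counts, Hoeffding's inequality shows that any fixed deviation has exponentially small probability. This survives conditioning on zero sums, since $P_0\ge1/(n+1)$. The optimizers therefore have the same limits, and lemmas 1 and 3 apply.

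(b) If $f$ is constant, every statistic is 0 and $p=1$. Otherwise $f$ equals a constant plus $\theta_f^{\mathsf T}\phi$, with $\theta_f\ne0$. We have

$$|S(N^1)|\le\prod_i(N_i^1+1)\le2^n(3/4)^{|\{i:N_i^1=2\}|}\le e^{-cn}|S(N^0)|\quad\text{w.h.p.}$$

By (D.2), the event $|\tilde\tau^1|\le|\hat\tau|$ then confines $Z(s^1)$ to the intersection of a cube and a slab. This body is determined by $N^1$ and has volume $O(e^{\delta n-cn/k}/|S(N^1)|)$. For $\delta<c/k$, lemma 5 and a union bound show that the event has probability $o(1)$. Hence $\mathbb E[1-p]\to0$. □

Corollary 1 follows by applying part (a) with the new threshold in place of $\alpha$.

*Proof of theorem 3.* By lemma 9, lemma 7 applies to every resample. It yields $\Xi^t$, $\nu_i^t$ and $\rho_i^t$, defined in the same way for each $t$. By (C.1) and $I(\xi^1;\xi^2|\mathcal G)=o(n)$,

$$\sum_{t=1}^2\sum_iH(\xi_i^t|\Xi^t)-H(\xi^1,\xi^2|\Xi^1,\Xi^2)=o(n).$$

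This is the mean relative entropy of the conditional law of $(\xi^1,\xi^2)$ from $\bigotimes_i(\nu_i^1\otimes\nu_i^2)$. So (C.2) extends to functions of $(\xi_i^1,\xi_i^2)$, with reference law $\pi_{\rho_i^1}\otimes\pi_{\rho_i^2}$.

Let $m_i^t\in[-1,1]$ be the mean of $s$ under $\pi_{\rho_i^t}$, and put $r^t=s^t-m^t$. Approximate the weights by bounded functions of the cells. This law of large numbers and lemma 10 give, up to errors $o_P(1)$,

$$\langle s^1,s^1\rangle\ge\tfrac43,\qquad\langle r^1,r^1\rangle\ge1,\qquad\langle r^1,m^1\rangle=0,\qquad\langle r^1,r^2\rangle=0 .$$

The first of these is the claim about $\kappa_n$.

Given $X$, the pairs $(r^t,m^t)$ are independent, identically distributed and independent of $u$. Lemma 2 gives $\langle r^t,u\rangle\to0$ and $\langle r^t,m^{t'}\rangle\to0$ for $t\ne t'$. For fixed $T$, therefore,

$$\Gamma_n=\operatorname{Gram}(u,m^1,\dots,m^T)+\operatorname{diag}(0,\langle r^1,r^1\rangle,\dots,\langle r^T,r^T\rangle)+o_P(1).$$

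Every limit in law $\Gamma$ thus satisfies $\Gamma\succeq\operatorname{diag}(0,1,\dots,1)$, with $\Gamma_{00}=1$ and $\Gamma_{tt}\ge4/3$ for $t\ge1$. By (A.1) and lemma 1, along the corresponding subsequence the scaled statistics converge to

$$(R_0,\ R_1+\eta_1,\dots,R_T+\eta_T).$$

Here the $\eta_t$ are independent standard normal variables, independent of $(\Gamma,R)$. Given $\Gamma$, the vector $R$ is centred Gaussian with $\operatorname{var}(R_0)=1$ and $\operatorname{var}(R_t)\ge\frac13$ for $t\ge1$.

Put $P(x,y)=\mathbb P(|y+\eta_1|\ge x)$, which is strictly increasing in $|y|$ for $x>0$. The limit of $p_T$ is within $O(T^{-1/2})$, in $L^2$, of $U+\Delta$, where

$$U=2\Phi(-|R_0|),\qquad\Delta=\frac1T\sum_{t=1}^T\{P(|R_0|,R_t)-P(|R_0|,0)\}\in[0,1].$$

The variable $U$ is uniform on $[0,1]$.

Condition on $\Gamma$ and on $R_0$ with $|R_0|\in[z_\alpha,z_\alpha+1]$. Each $R_t$ is then normal with second moment at least $\min(1,z_\alpha^2)/3$. So the conditional mean of $\Delta$ is at least $2c$, for some $c>0$ depending only on $\alpha$, and $\Delta\ge c$ with conditional probability at least $c$. For $0<\delta<c/2$ it follows that

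$$\mathbb P(U+\Delta\le\alpha+\delta)\le\alpha+\delta-c_\alpha,$$

where $c_\alpha=c\,\mathbb P(\alpha-c/2\le U\le\alpha,\ |R_0|\le z_\alpha+1)>0$.

By (A.2) and Chebyshev's inequality,

$$\limsup_{n\to\infty}\mathbb P(p\le\alpha)\le\alpha+\delta-c_\alpha+C/(\delta^2T).$$

Let $T\to\infty$ and then $\delta\to0$. □
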